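# THE THRESHOLD FOR COMPRESSIVE MATCHED SUBSPACE DETECTION IN LOG-CONCAVE NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A signal in $\mathbb R^n$ is observed through $m$ noisy Gaussian measurements, and one must decide whether it belongs to a known $d$-dimensional subspace. We determine, up to constant factors, the least energy outside the subspace that can be detected, for every log-concave noise density and all $d<m\le n-d$. The answer is given by Fisher-type informations of a smoothed version of the noise. The usual projection residual can miss this threshold by a power of $m/d$. For uniform noise of variance $\sigma^2$, it needs energy of order $n\sigma^2/\sqrt{m-d}$, while the true threshold is smaller by the factor $(d/m)^{3/2}$.

*Index Terms* – Compressive measurements, minimax detection, quantization noise, Fisher information.

## 1. INTRODUCTION

Matched subspace detection asks whether a signal $v\in\mathbb R^n$ is explained by a known subspace $S$ of dimension $d\ge1$. Write $v_\perp$ for the component of $v$ orthogonal to $S$. Given $m$ noisy compressive measurements, we test

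$$\mathcal H_0: v_\perp=0\quad\text{vs.}\quad \mathcal H_1:\|v_\perp\|^2\ge n\rho. \tag{1}$$

Zhang and Balzano [1], extending the Gaussian analysis of Azizyan and Singh [2], study the energy of a projection residual in sub-gaussian noise. Their experiments use uniform noise, which is also the error of a subtractively dithered quantizer [3]. Residual energy is the classical statistic for Gaussian noise [4], but it ignores the shape of the noise density. How small can $\rho$ be when the detector uses that shape, and how much does the unknown component of $v$ inside $S$ then cost?

We answer both questions for every known log-concave density, at any fixed error probability. For uniform noise and $m\ge2d$, the threshold is $\rho\asymp\sigma^2d^{3/2}/m^2$, against $\sigma^2/\sqrt m$ for the projection residual. For Laplace noise, the subspace costs nothing until $d$ reaches $m^{1/3}$.

The guarantees in [1, 2] concern $\rho$ of order $\sigma^2$, where the errors are exponentially small. At fixed error probability, the order $\sigma^2/\sqrt m$ is familiar from testing in Gaussian linear models [5, 6]. Likelihood ratio detectors for non-Gaussian noise are derived in [7]. The closest work on exploiting the noise shape concerns estimation. The first condition in (4) below appears, as an equation, in the theory of optimal M-estimation [8], and adding Gaussian noise before maximizing the likelihood is the method of [9]. For uniform noise, regression coefficients cannot be estimated with squared error below order $\sigma^2d^2/m^2$; see [10, 11]. Our threshold is smaller than this by a factor $\sqrt d$. We reach it by estimating the size of the estimation error, adapting the quadratic statistics of [12, 13]. The main difficulty is the matching lower bound. We know of no earlier determination of the threshold with $d$ growing, even for uniform noise.

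## 2. TEST STATISTIC

Let the columns of $U\in\mathbb R^{n\times d}$ be an orthonormal basis of $S$. We observe $A=B/\sqrt n$, where $B$ is an $m\times n$ standard Gaussian matrix, together with

$$x=Av+\xi=X\theta+\tau g+\xi. \tag{2}$$

Here $X=BU$ has rows $X_i^T$, $\theta=U^Tv/\sqrt n$, $\tau^2=\|v_\perp\|^2/n$, and $g\sim\mathcal N(0,\mathbb I_m)$ is independent of $X$. The noise entries have density $p$ and variance $\sigma^2$. Put $k=m-d$, and let $P=\mathbb I_m-\mathcal P_{AU}$ project onto the orthogonal complement of the columns of $X$. The statistic of [1] is $T=\|Px\|^2$.

Let $\varphi_t$ be the $\mathcal N(0,t)$ density, and write $p_t=p*\varphi_t=e^{-V_t}$. Define

$$I(t)=\int\frac{(p_t')^2}{p_t},\qquad J(t)=\int\frac{(p_t'')^2}{p_t}. \tag{3}$$

The smoothing level and the threshold are

$$t_*=\sigma^2\wedge\inf\{t>0:\ mtI(t)\ge d,\ \ mt^2J(t)\ge1\},\qquad \rho_*=\frac1{\sqrt{(m-d)J(t_*)}}. \tag{4}$$

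If $t_*/\sigma^2$ exceeds a small constant, our detector thresholds $T$. Otherwise it sets

$$t_0=L_0t_*,\qquad t_1=L_1t_0,\qquad t_2=t_1+6t_0$$

for large constants $L_0,L_1$. It draws independent standard normal variables $g_i'$ and uses three disjoint blocks of $\ell=\lfloor m/3\rfloor$ measurements.

**Block 1.** Let $\hat\theta$ minimize the convex function $\theta'\mapsto\sum_iV_{t_0}(x_i+\sqrt{t_0}\,g_i'-X_i^T\theta')$. On the other two blocks, form $y_i=x_i-X_i^T\hat\theta+\sqrt{t_1}\,g_i'$. Given Block 1, these are independent with density $p_t$, where

$$t=t_1+\|h\|^2+\tau^2,\qquad h=\theta-\hat\theta. \tag{5}$$

**Block 2.** Estimate $t$ from the $y_i$ by the estimator $\hat t$ of Lemma 4.

**Block 3.** With $\psi=V_{t_2}'$ and $\beta(u)=\int\psi'p_u$, compute

$$W=\frac1{\ell(\ell-1)}\sum_{i\ne j}\psi(y_i)\psi(y_j)X_i^TX_j,\qquad T_*=\hat t-t_1-\frac{W}{\beta(\hat t)^2}. \tag{6}$$

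The term $X_i^Th$ is correlated with $X_i$ and the term $\tau g_i$ is not. Thus $W/\beta(\hat t)^2$ estimates $\|h\|^2$, and $T_*$ estimates $\tau^2$. The detector declares $\mathcal H_1$ if any of the following holds:

- (i) the average of $y_i^2$ over Block 2 exceeds $3\sigma^2/2$;
- (ii) $\hat t>t_1+2t_0$;
- (iii) $T_*$ exceeds a threshold $\eta$.

## 3. MAIN RESULTS

We work under two conditions.

**Condition 1.** The entries of $B$ are independent $\mathcal N(0,1)$ variables, and $1\le d<m\le n-d$.

**Condition 2.** The noise is independent of $B$. Its entries are i.i.d. with a known log-concave density $p=e^{-V}$ of mean zero and variance $\sigma^2$.

Sub-gaussianity alone would not determine a threshold. With $\pm1$ noise, $Px$ lies in a known finite set under $\mathcal H_0$ and almost surely avoids that set when $v_\perp\ne0$.

The *risk* of a detector at level $\rho$ is the sum of its largest false alarm probability and its largest miss probability in (1). The letters $C,c$ denote positive absolute constants, and $C_\alpha,c_\alpha$ depend only on $\alpha$. None depends on $p$. We write $\asymp$ for equality up to absolute constants. In all lemmas and proofs we rescale so that $\sigma=1$.

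Let $\mathbb E_t$ denote integration against $p_t$. This density is log-concave, and $0\le V_t''\le1/t$. Integration by parts gives

$$I(t)=\mathbb E_t(V_t')^2=\mathbb E_tV_t'',\qquad J(t)=\mathbb E_t\big[(V_t'')^2+(V_t')^2V_t''\big]=\mathbb E_t\big[(V_t'')^2+\tfrac13(V_t')^4\big]. \tag{7}$$

Together with the Cramér–Rao inequality, these identities imply

$$\frac1{1+t}\le I(t)\le\frac1t,\qquad I(t)^2\le J(t)\le\frac{2I(t)}t. \tag{8}$$

The functions $I$ and $J$ are continuous and nonincreasing. We also need a bound on how fast they decrease.

**Lemma 1.** For $0<t\le t'\le1$,
$$I(t)\le C(t'/t)^{1/2}I(t'),\qquad J(t)\le C(t'/t)^{3/2}J(t').$$
In particular $t^2J(t)\le2tI(t)\le C\sqrt t$, so $t_*>0$.

### 3.1. Detectable Signals

**Theorem 1.** For every $\alpha\in(0,1)$, the constants and thresholds in Section 2 can be chosen so that the detector has risk at most $\alpha$ at level $\rho=C_\alpha\rho_*$.

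The proof uses four lemmas. The first identifies the order of energy that the projection residual requires.

**Lemma 2.** A threshold test based on $T$ has risk at most $\alpha$ at level $C_\alpha/\sqrt k$. Every such test, even with a threshold depending on $A$, has risk at least $1-\alpha$ at level $c_\alpha/\sqrt k$.

**Lemma 3.** Under $\mathcal H_0$, if $\ell\ge d$, then
$$\mathbb P(\|h\|^2>t_0)\le C\sqrt{d/(\ell t_0I(t_0))}.$$

**Lemma 4.** From $\ell$ samples of $p_t$, with $t\in[t_1,1]$ unknown, one can construct $\hat t\in[t_1,1]$ such that, for every $0<u\le1$,
$$\mathbb E(\hat t\wedge u-t\wedge u)^2\le \frac{C}{\ell J(u)}.$$

**Lemma 5.** If $L_1$ is a sufficiently large absolute constant, then on $[t_1,t_2]$,
$$I(t_2)/2\le\beta\le2I(t_2),\qquad|\beta'|\le CI(t_2)/t_2.$$
Given Block 1, if $t\le t_1+3t_0$ in (5), then
$$\mathbb EW=\beta(t)^2\|h\|^2,\qquad\operatorname{Var}W\le C\Big(\frac{t_0I(t_2)^3}\ell+\frac{d\,I(t_2)^2}{\ell^2}\Big).$$

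*Proof of Theorem 1.* It suffices to bound the risk by a constant multiple of $\alpha$. Fix $L_1$ from Lemma 5. We will choose first $L_0$ and then a cutoff $c_1$, both depending only on $\alpha$.

If $t_*\ge c_1$, then (8) gives $\rho_*\ge c_1/\sqrt{2k}$, and Lemma 2 applies.

Suppose $t_*<c_1$. Both inequalities in (4) then hold at $t_*$, and Lemma 1 gives $d/m\le C\sqrt{c_1}$. For small $c_1$ we therefore have $t_2\le1/4$ and $\ell\ge d/\alpha$. Put $\Delta=(mJ(t_2))^{-1/2}$. Lemma 1 yields

$$mt_0I(t_0)\ge c\sqrt{L_0}\,d,\qquad \Delta\le CL_0^{-1/4}t_0,\qquad\Delta\le CL_0^{3/4}\rho_*. \tag{9}$$

Condition on Block 1. If $t\le1$, Lemma 4 shows that, with probability at least $1-\alpha$,

$$|\hat t\wedge t_2-t\wedge t_2|\le C\Delta/\sqrt\alpha. \tag{10}$$

Choose $L_0$ so that the right side is less than $t_0$ and the bound in Lemma 3 is at most $\alpha$. There are three ranges of $t$.

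If $t>1$, then $\mathbb Ey_i^2=1+t>2$ and $\mathbb Ey_i^4\le C(1+t)^2$. Hence (i) holds with probability at least $1-C/\ell$.

If $t_1+3t_0<t\le1$, then (10) implies (ii).

If $t\le t_1+3t_0$, then (10) gives $\hat t\in[t_1,t_2]$ and $|\hat t-t|\le C_\alpha\Delta$. Since $d\le Cmt_2I(t_2)$, Lemma 5 and (8) give
$$\operatorname{Var}W\le Ct_2I(t_2)^3/m\le CI(t_2)^4\Delta^2.$$
Thus, with probability at least $1-2\alpha$,

$$|T_*-\tau^2|\le|\hat t-t|+\frac{|W-\mathbb EW|}{\beta(\hat t)^2}+\|h\|^2\Big|\frac{\beta(t)^2}{\beta(\hat t)^2}-1\Big|\le C_\alpha\Delta=:\eta. \tag{11}$$

The last step uses $\|h\|^2\le t_2$ and the bounds on $\beta$ and $\beta'$. On this event, (iii) holds whenever $\tau^2>2\eta$. By (9), $\eta\le C_\alpha\rho_*$, which bounds the miss probability.

Under $\mathcal H_0$, Lemma 3 gives $t\le t_1+t_0\le1/4$ with probability at least $1-\alpha$. Then (i) has probability at most $C/\ell$, (10) excludes (ii), and (11) excludes (iii). $\square$

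### 3.2. Undetectable Signals

The converse covers all detectors, including randomized ones that use the whole matrix $A$.

**Theorem 2.** For every $\alpha\in(0,1)$, every detector has risk at least $1-\alpha$ at level $\rho=c_\alpha\rho_*$.

The projection residual is therefore suboptimal by a factor of order $\sigma^2\sqrt{J(t_*)}$. Evaluating (4), as we do in Section 4, gives the following case.

**Corollary 1.** For uniform noise, the least detectable value of $\|v_\perp\|^2$ has order
$$\Big(\frac dm\Big)^{3/2}\frac{n\sigma^2}{\sqrt{m-d}}.$$

To prove Theorem 2, we split the noise density into a smooth part and a rare remainder. A change in $\theta$ can absorb any perturbation of up to $d$ coordinates. This lets us move derivatives away from the coordinates drawn from the remainder and integrate by parts in the others.

**Lemma 6.** There is an absolute $c_0>0$ such that, for every $t\le c_0$, there are a smooth density $q$ and a number $0\le\pi\le\min\{1/2,CtI(t)\}$ with $(1-\pi)q\le p$ and
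$$\int\frac{(q')^2}q\le CI(t),\qquad\int\frac{(q'')^2}q\le CJ(t),\qquad\int\frac{(p-q)^2}p\le Ct^2J(t).$$
Both $q'$ and $q''$ vanish wherever $q$ does.

Let $N=n-d$, let the columns of $U_\perp$ be an orthonormal basis of $S^\perp$, and put $Y=BU_\perp$ and $K=YY^T/N$. Call $F(A,x)\in[0,1]$ *invariant* if $F(A,x+X\delta)=F(A,x)$ for all $\delta\in\mathbb R^d$. Call it *smooth* if it has bounded derivatives of every order in $x$. For matrices, $\langle\cdot,\cdot\rangle$ is the trace inner product.

**Lemma 7.** For every $\alpha\in(0,1)$ there are, on an enlarged probability space, an event $\mathcal E$ of probability at least $1-\alpha$ and a vector $\xi'$ independent of $A$ with the following properties. The laws of $\xi'$ and $\xi$ are within $\alpha$ in total variation, and every smooth invariant $F$ satisfies
$$\big|\mathbb E\,1_{\mathcal E}\langle K,\nabla^2F(A,\xi')\rangle\big|\le C_\alpha/\rho_*.$$

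*Proof of Theorem 2.* Draw $\theta\sim\mathcal N(0,L^2\mathbb I_d)$ under both hypotheses. Under the alternative, independently draw $U_\perp^Tv/\sqrt n\sim\mathcal N(0,(r/N)\mathbb I_N)$. Then $x=X\theta+z$, where $z=\xi$ or $z=\xi+\sqrt rK^{1/2}Z$, with $Z$ an independent standard Gaussian vector.

As $L\to\infty$, the total variation distance between $(A,X\theta+z)$ and $(A,X\theta+Pz)$ tends to zero. Averaging a detector over $\theta$ thus reduces the problem to invariant $F$. Since $z$ has a density given $A$, convolution with a narrow Gaussian further reduces it to smooth invariant $F$.

The function $F_u(A,x)=\mathbb E_ZF(A,x+\sqrt uK^{1/2}Z)$ is again smooth and invariant, and $\partial_uF_u=\frac12\langle K,\nabla^2F_u\rangle$. Integrating Lemma 7 over $0\le u\le r$ gives
$$|\mathbb EF_r(A,\xi)-\mathbb EF(A,\xi)|\le3\alpha+C_\alpha r/\rho_*.$$
Choose $r=\alpha\rho_*/C_\alpha$ and $\rho=\alpha^2r/e$. The Chernoff bound $\mathbb P(\chi_N^2\le\varepsilon N)\le\sqrt{e\varepsilon}$ shows that the alternative prior violates $\tau^2\ge\rho$ with probability at most $\alpha$. Every detector therefore has risk at least $1-5\alpha$. Replace $\alpha$ by $\alpha/5$. $\square$

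## 4. EXAMPLES

The threshold can be computed without forming a convolution. Let $V'$ be the right derivative of $V$, set to $-\infty$ to the left of the support and $+\infty$ to the right. For $y$ in the support, define

$$G_s(y)=\min\big\{1,\ s[V'(y+3s)-V'(y-3s)]+s^2V'(y)^2\big\}.$$

**Lemma 8.** For $s^2\le c_0$,
$$s^2I(s^2)\asymp\int G_s\,p,\qquad s^4J(s^2)\asymp\int G_s^2\,p.$$

For uniform noise, $G_s$ is the indicator of the points within $3s$ of an endpoint. Hence $tI(t)\asymp t^2J(t)\asymp\sqrt t$. This gives $t_*\asymp(d/m)^2$ and $J(t_*)\asymp(m/d)^3$, which proves Corollary 1. Adding Gaussian noise of variance $\varepsilon^2$ replaces $t$ by $t+\varepsilon^2$ in $I$ and $J$.

For $p\propto(1-y^2)_+^\gamma$ with $\gamma>0$, the function $G_s(y)$ has order $\min\{1,s^2/(1-|y|)^2\}$. The two integrals have orders $s^{\min(1+\gamma,2)}$ and $s^{\min(1+\gamma,4)}$ when $\gamma\ne1,3$. For Laplace noise, $G_s(y)\asymp s1\{|y|\le3s\}+s^2$, and the orders are $s^2$ and $s^3$.

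Substitution in (4) gives the following thresholds for $m\ge2d$. Constants may depend on $\gamma$. The projection residual requires $m^{-1/2}$ in every row.

| Noise | Order of $\rho_*/\sigma^2$ |
|---|---|
| Uniform | $d^{3/2}m^{-2}$ |
| Uniform on $[-1,1]$ plus $\mathcal N(0,\varepsilon^2)$, $\varepsilon\le1$ | $m^{-1/2}(d/m+\varepsilon)^{3/2}$ |
| $(1-y^2)_+^\gamma$, $0<\gamma<1$ | $d^{-1/2}(d/m)^{2/(1+\gamma)}$ |
| $(1-y^2)_+^\gamma$, $1<\gamma<3$ | $m^{-2/(1+\gamma)}+m^{-1/2}(d/m)^{(3-\gamma)/4}$ |
| Laplace | $m^{-2/3}+d^{1/4}m^{-3/4}$ |
| Gaussian, or $(1-y^2)_+^\gamma$ with $\gamma>3$ | $m^{-1/2}$ |

## 5. CONCLUSION

For Gaussian sampling and known log-concave noise, the least detectable energy outside the subspace has order $n/\sqrt{(m-d)J(t_*)}$. The unknown component inside the subspace blurs the edges and corners of the noise density, and an optimal detector uses what remains of them. The result identifies orders of magnitude only. It leaves open the leading constants, the case of unknown noise density, and the general sub-gaussian sampling matrices of [1].

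## Proof of Main Results

We use the following published facts.

**(F1)** [14] Convolution preserves log-concavity. A centered log-concave density of variance $\sigma^2$ is bounded by $1/\sigma$ and has fourth moment at most $C\sigma^4$.

**(F2)** (Le Cam, Birgé [15, 16]) Suppose that, in a family of densities, every Hellinger ball can be covered by at most $N_0$ balls of half its radius. Then there is an estimator from $\ell$ samples, with values in the family, whose expected squared Hellinger error is at most $C\log(2N_0)/\ell$ throughout the family.

**(F3)** (Carbery–Wright [17]) A nonzero polynomial $f$ of degree at most two in a log-concave random vector satisfies $\mathbb P(|f|\le\varepsilon\sqrt{\mathbb Ef^2})\le C\sqrt\varepsilon$.

**(F4)** (Caffarelli [18]) A density proportional to $\varphi_1$ times a log-concave function is the law of $f(Z)$, where $Z\sim\mathcal N(0,1)$ and $0\le f'\le1$.

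**(F5)** [19] If $G$ is an $r\times d$ standard Gaussian matrix and $d-r>3$, each off-diagonal entry of $(GG^T)^{-1}$ has second moment $[(d-r)(d-r-1)(d-r-3)]^{-1}$.

We also use a consequence of Cauchy–Schwarz and the identity $\int(\varphi_t^{(j)})^2/\varphi_t=j!/t^j$. For a density $f_0$ and a function $f$ that vanishes where $f_0$ does,

$$\int\frac{(f*\varphi_t^{(j)})^2}{f_0*\varphi_t}\le\frac{j!}{t^j}\int\frac{f^2}{f_0}. \tag{12}$$

*Proof of Lemmas 1, 6 and 8.* Take $p$ continuous on its closed support, and put $p(\pm\infty)=0$.

**Step 1: the tails.** Suppose $V'\ge0$ on $(b,\infty)$. For $y>b+3s$ in the support,
$$G_s(y)\le2\min\{1,sV'(y+3s)\}\le4\big(1-p(y+4s)/p(y)\big).$$
Integrating, and using $G_s\le1$ on $[b,b+3s]$, gives

$$\int_b^\infty G_s\,p\le19s\,p(b). \tag{13}$$

The left tail is symmetric. Applying both bounds at a mode gives $\int G_sp\le Cs$.

Now fix a scale whose square is at most $c_0$, and change units so that this scale equals $1$. The assertions are invariant under this change. In the new units, (F1) gives $\sup p\le\sqrt{c_0}\le1/10$. Write $G=G_1$.

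**Step 2: the central interval.** Let $\Omega=\{|V'|\le1\}$. Each of the sets $\{V'>1\}$ and $\{V'<-1\}$ has mass at most $\sup p$. Thus $\Omega$ is an interval of length at least $8$. If its endpoints are $a<b$, the mass outside it is at most $p(a)+p(b)$.

On $\Omega$ the function $V$ is $1$-Lipschitz, so $p\le Cp_1$ there. If $b$ is finite and $b-3<y<b$, then
$$G(y)\ge\min\{1,1-V'(y)+V'(y)^2\}\ge3/4.$$
The same bound holds near $a$, and $G=1$ outside $\Omega$. Consequently

$$p(a)+p(b)\le C\int_\Omega G^2p,\qquad\int G^jp\le C\int_\Omega G^jp_1\quad(j=1,2). \tag{14}$$

**Step 3: comparison with $V_1$.** We claim that, almost everywhere on the support,

$$G\le C\big(V_1''+(V_1')^2\big). \tag{15}$$

We may assume that $V$ is smooth with bounded second derivative. Indeed, apply that case to $p_\delta$ and let $\delta\to0$. Convexity gives $V_\delta'\to V'$ outside a countable set.

Fix $y$, and let $\zeta$ have density proportional to $e^{-z^2/2-V(y+z)}$. Its mean is $\mu=-V_1'(y)$ and its variance is $1-\varepsilon$, where $\varepsilon=V_1''(y)$. Integration by parts gives
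$$\mathbb EV'(y+\zeta)=-\mu,\qquad\operatorname{Cov}(\zeta,V'(y+\zeta))=\varepsilon.$$
Since $G\le1$, we may assume that $\varepsilon+\mu^2$ is below a small absolute constant.

Write $\zeta=f(Z)$ as in (F4). The Gaussian Poincaré inequality gives $1-\varepsilon\le\mathbb Ef'(Z)^2\le\mathbb Ef'(Z)=\mathbb EZ\zeta$. Therefore $\mathbb E(\zeta-Z)^2\le\varepsilon+\mu^2$, and both $\mathbb P(\zeta\ge3)$ and $\mathbb P(\zeta\le-3)$ are at least $c$.

For an independent copy $\zeta'$, monotonicity of $V'$ gives
$$2\varepsilon=\mathbb E|\zeta-\zeta'|\,|V'(y+\zeta)-V'(y+\zeta')|.$$
Restricting to $\zeta\ge3$ and $\zeta'\le-3$ shows that $V'(y+3)-V'(y-3)\le C\varepsilon$. Restricting to $|\zeta'|\ge3$ and $\zeta\zeta'\le0$ shows that $\mathbb E|V'(y+\zeta)-V'(y)|\le C\varepsilon$, so $|V'(y)|\le|\mu|+C\varepsilon$. This proves (15). By (7) and (14),

$$\int Gp\le CI(1),\qquad\int G^2p\le CJ(1). \tag{16}$$

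**Step 4: construction of $q$.** Let $\tilde V$ be the convolution of $V$ with a fixed smooth even density on $[-1,1]$. Choose a smooth cutoff $0\le\kappa\le1$ that equals $1$ on $[a+2,b-2]$ and vanishes outside $(a+3/2,b-3/2)$, with $|\kappa'|,|\kappa''|\le C$. Put $q_0=\kappa^4e^{-\tilde V}$.

On the support of $\kappa$, the quantity $D(y)=V'(y+1)-V'(y-1)$ is at most $2G(y)$, and $(V')^2\le G$. Convexity gives
$$0\le\tilde V-V\le D,\qquad|\tilde V'-V'|\le D,\qquad0\le\tilde V''\le CD.$$
Also $1-\kappa$, $|\kappa'|$ and $|\kappa''|$ are at most $CG$, by Step 2. Differentiating $q_0$ now yields
$$0\le1-\frac{q_0}p\le CG,\qquad\frac{(q_0')^2}{q_0}\le CGp,\qquad\frac{(q_0'')^2}{q_0}\le CG^2p.$$

Set $\pi=1-\int q_0\le C\int Gp$. Step 1 gives $\pi\le1/2$ if $c_0$ is small. The density $q=q_0/(1-\pi)$ satisfies $\int(p-q)^2/p\le C\int G^2p$. Together with (16), these bounds prove Lemma 6.

Next, write $p_1^{(j)}=q^{(j)}*\varphi_1+(p-q)*\varphi_1^{(j)}$ for $j=1,2$. Apply (12) to both terms with $f_0=p\ge q/2$. This gives $I(1)\le C\int Gp$ and $J(1)\le C\int G^2p$, which completes Lemma 8.

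**Step 5: smaller scales.** Let $s\le1$. If $y\pm3s\in\Omega$, then $G_s(y)\le3sG(y)$. By (13), all other points contribute at most $Cs(p(a)+p(b))$ to $\int G_s^jp$. Hence (14) gives
$$\int G_s^jp\le Cs\int G^jp\qquad(j=1,2).$$
In the original units, Lemma 8 turns this into Lemma 1 for $t'\le c_0$. On $[c_0,1]$, both $I$ and $J$ have order one by (8), which covers the remaining range. $\square$

*Proof of Lemma 2.* If $z$ has i.i.d. centered entries of variance $\nu$, then
$$\operatorname{Var}(z^TPz)=2\nu^2\sum_{i\ne j}P_{ij}^2+\operatorname{Var}(z_1^2)\sum_iP_{ii}^2.$$
For log-concave entries, (F1) gives $\operatorname{Var}(z_1^2)\asymp\nu^2$. So, given $X$, the statistic $T$ has mean $k(1+\tau^2)$ and variance of order $k(1+\tau^2)^2$.

Use the threshold $k+L\sqrt k$. The false alarm probability is at most $C/L^2$. If $\tau^2\ge L'$, Anderson's inequality bounds the miss probability by
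$$\mathbb P(\tau^2\chi_k^2\le(1+L)k)\le\sqrt{e(1+L)/L'}.$$
If $L/\sqrt k<\tau^2\le L'$, Chebyshev's inequality bounds it by $C(1+L')^2/(\sqrt k\,\tau^2-L)^2$. Choosing $L$, $L'$ and $C_\alpha$ in that order proves the first claim.

For the second, take $\tau^2=\varepsilon^4/\sqrt k$ with $\varepsilon\le1$, and put $T_0=\|P\xi\|^2$. Then
$$\mathbb E|T-T_0|\le2\tau\sqrt k+\tau^2k\le3\varepsilon^2\sqrt k.$$
Given $A$, (F3) shows that $T_0$ is within $\varepsilon\sqrt k$ of the threshold with probability at most $C\sqrt\varepsilon$. The decisions based on $T$ and $T_0$ thus differ with probability at most $C\sqrt\varepsilon+3\varepsilon$. $\square$

*Proof of Lemma 3.* Put $s=\sqrt{t_0}$, $I=I(t_0)$, $\psi_0=V_{t_0}'$ and $z_i=\xi_i+sg_i'$. The variables
$$\omega_i^\pm=|\psi_0(z_i\pm s)-\psi_0(z_i)|$$
lie in $[0,1/s]$. Since $V_{t_0}''\le s^{-2}$, we have $p_{t_0}(y+u)+p_{t_0}(y-u)\ge2e^{-1/2}p_{t_0}(y)$ for $0\le u\le s$. Therefore
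$$\mathbb E(\omega_i^++\omega_i^-)=\int V_{t_0}''(y)\int_0^s[p_{t_0}(y+u)+p_{t_0}(y-u)]\,du\,dy\ge sI.$$
After a reflection, we may assume that $\omega_i=\omega_i^+$ has mean $\bar\omega\ge sI/2$.

The vector $h$ minimizes the convex function $h'\mapsto\sum_iV_{t_0}(z_i+X_i^Th')$. Let $f(z)=\min\{1,(z-1)_+\}$. For a unit vector $u$, the derivative of this objective at $su$ in direction $u$ is at least
$$\sum_i\omega_if(X_i^Tu)-\Big\|\sum_i\psi_0(z_i)X_i\Big\|.$$

The first sum has mean $c\ell\bar\omega$. By symmetrization and contraction [20], the expected supremum over $u$ of its absolute deviation is at most $4\sqrt{\ell d\,\mathbb E\omega_1^2}\le4\sqrt{\ell d\bar\omega/s}$. The norm has mean at most $\sqrt{\ell dI}\le\sqrt{2\ell d\bar\omega/s}$.

By Markov's inequality, all these derivatives are positive except with probability $C\sqrt{d/(\ell s\bar\omega)}\le C\sqrt{d/(\ell t_0I)}$. When they are positive, convexity gives $\|h\|\le s$. $\square$

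*Proof of Lemmas 4 and 5.* Lemma 1 and (8) give $I(u/4)\le CI(u)$ and $J(u/4)\le CJ(u)$ for all $u>0$. For $u/2\le t\le u$, comparison of Gaussian kernels and (12) with $f_0=p_{t/2}$ then give

$$p_t\le\sqrt2\,p_u,\qquad\int\frac{(p_t''')^2}{p_t}\le\frac{CI(u)}{u^2},\qquad\int\frac{(p_t^{(4)})^2}{p_t}\le\frac{CJ(u)}{u^2}. \tag{17}$$

Let $\phi=p_u''/p_u$ and $\Phi(t)=\mathbb E_t\phi$. By (17), $\mathbb E_t\phi^2\le\sqrt2J(u)$. The heat equation $\partial_tp_t=p_t''/2$ and Cauchy–Schwarz give

$$\Phi'(u)=J(u)/2,\qquad|\Phi''(t)|=\tfrac14\Big|\int\phi\,p_t^{(4)}\Big|\le CJ(u)/u. \tag{18}$$

Write $H(t,t')=\|\sqrt{p_t}-\sqrt{p_{t'}}\|_2$ and $\Psi(t)=\int_0^t\sqrt J$. Let $t<t'\le1$ and $\delta=t'-t$. Since $\|\partial_t\sqrt{p_t}\|_2=\sqrt{J(t)}/4$, Lemma 1 gives
$$4H(t,t')\le\Psi(t')-\Psi(t)\le C\sqrt{J(t')}\int_t^{t'}(t'/r)^{3/4}dr\le C\delta\sqrt{J(t')}.$$

For the reverse bound take $u=Lt'$, with $L$ a large absolute constant. Convolution decreases Hellinger distance, so (18) and Cauchy–Schwarz give
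$$\delta J(u)/4\le\Phi(u)-\Phi(u-\delta)\le C\sqrt{J(u)}\,H(u-\delta,u)\le C\sqrt{J(u)}\,H(t,t').$$
As $J(u)\ge cJ(t')$, we obtain $H(t,t')\asymp\Psi(t')-\Psi(t)$.

The family $\{p_t:t_1\le t\le1\}$ is therefore bi-Lipschitz equivalent to an interval, with absolute constants. By (F2), some estimator satisfies $\mathbb E(\Psi(\hat t)-\Psi(t))^2\le C/\ell$. Since $\Psi'\ge\sqrt{J(u)}$ on $(0,u]$, Lemma 4 follows.

For Lemma 5, take $L_1\ge6$ and apply (17) with $u=t_2$. We have
$$\beta(t_2)=I(t_2),\qquad|\beta'(t)|=\tfrac12\Big|\int\psi\,p_t'''\Big|\le CI(t_2)/t_2.$$
For large $L_1$ this gives the stated bounds on $\beta$.

Now condition on Block 1 and assume $t\le t_1+3t_0$. Gaussian integration by parts gives $\mu:=\mathbb E\psi(y_i)X_i=\beta(t)h$, so $\mathbb EW=\beta(t)^2\|h\|^2$.

Let $\Sigma=\mathbb E\psi(y_i)^2X_iX_i^T$. On $h^\perp$ it acts as the scalar $\mathbb E_t\psi^2\le\sqrt2I(t_2)$. If $h\ne0$, put $Z=X_i^Th/\|h\|$. The remaining eigenvalue is
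$$\mathbb E\psi(y_i)^2Z^2\le2\,\mathbb E\psi(y_i)^2e^{Z^2/4}=2\sqrt2\,\mathbb E_{t+\|h\|^2}\psi^2\le4I(t_2),$$
because $t+\|h\|^2\le t_2$. The U-statistic bound
$$\operatorname{Var}W\le\frac4\ell\mu^T\Sigma\mu+\frac2{\ell(\ell-1)}\|\Sigma\|_F^2$$
completes the proof. $\square$

*Proof of Lemma 7.* Take $q$ and $\pi$ from Lemma 6 at a level $t$ chosen below. Abbreviate $I=I(t)$ and $J=J(t)$, and put
$$w=1-q/p,\qquad\nu=\int w^2p\le Ct^2J.$$
Generate each $\xi_i$ from $q$ with probability $1-\pi$, and from $(p-(1-\pi)q)/\pi$ otherwise. Let $R$ be the set of indices of the second kind. Given $(A,R,\xi_R)$, the other coordinates are i.i.d. with density $q$. We use three observations.

First, let $\Gamma$ be a symmetric matrix supported on $R^c\times R^c$ and fixed under this conditioning. Put $a_j=(q'/q)(\xi_j)$ and $b_j=(q''/q)(\xi_j)$, which are centered. Conditional integration by parts gives
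$$\mathbb E\langle\Gamma,\nabla^2F\rangle=\mathbb EF\Lambda(\Gamma),\qquad\Lambda(\Gamma)=\sum_{j\ne l}\Gamma_{jl}a_ja_l+\sum_j\Gamma_{jj}b_j.$$
Since $|F|\le1$, it suffices to bound the second moment of $\Lambda(\Gamma)$. By orthogonality and (8),

$$\mathbb E\Lambda(\Gamma)^2\le C\Big(I^2\|\Gamma\|_F^2+J\sum_j\Gamma_{jj}^2\Big)\le CJ\|\Gamma\|_F^2. \tag{19}$$

Second, invariance gives $(\nabla^2F)X=0$. If the columns of $M-\mathbb I_m$ lie in the range of $X$, then for every $\Gamma$,

$$\langle\Gamma,\nabla^2F\rangle=\langle M\Gamma M^T,\nabla^2F\rangle. \tag{20}$$

Third, $K$ is independent of $X$, and $\mathbb EK_{ii}^2\le3$. Its entries above the diagonal are centered and uncorrelated, with variance $1/N$. Let $K^\circ$ be its off-diagonal part. For $M$ fixed independently of $Y$,

$$\mathbb E\|MK^\circ M^T\|_F^2\le\frac{2\|M\|_F^4}N,\qquad\mathbb E\|MKM^T\|_F^2=\Big(1+\frac1N\Big)\|MM^T\|_F^2+\frac{\|M\|_F^4}N. \tag{21}$$

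Recall that $N\ge m$. Below, $\varepsilon\le c_0$ is small and depends only on $\alpha$.

**Case 1: $m<2d$.** Take $t=\varepsilon$ and $\xi'=\xi$. Then $\mathbb P(|R|>m/4)\le4\pi\le C\sqrt\varepsilon$.

The range of $X$ is uniformly distributed. We can therefore realize it as the kernel of a $k\times m$ standard Gaussian matrix $Q$, with $(X,Q)$ independent of $(Y,\xi,R)$. If $|R|\le m/4$, the column submatrix $Q_{R^c}$ has at least $3m/4$ columns and fewer than $m/2$ rows. Gaussian singular value bounds [21, Corollary 5.35] then give $\|Q\|\,\|Q_{R^c}^+\|\le C_\alpha$ with probability at least $1-\alpha/2$, where $+$ denotes the pseudoinverse. For the finitely many small sizes, this follows from almost sure full rank.

Let $\mathcal E$ be the event that both bounds hold. Let $M$ have rows $Q_{R^c}^+Q$ on $R^c$ and zero rows on $R$. Then $QM=Q$, so (20) applies. Moreover $M$ has rank $k$ and norm at most $C_\alpha$. Conditioning also on $Q$, (19) and (21) bound the required expectation by $C_\alpha\sqrt k$. This suffices because $J(t_*)\ge J(1)\ge1/4$.

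In the other two cases $m\ge2d$, and we take $t=\varepsilon t_*$. By Lemma 1 it is enough to prove the bound $C\sqrt{mJ}$.

**Case 2: $m\ge2d$ and $mt_*^2J(t_*)\le20$.** Lemma 1 gives $m\nu\le C\sqrt\varepsilon$. Let $\xi'$ have i.i.d. entries with density $q$. By Pinsker's inequality its law is within $\sqrt{m\nu}$ of that of $\xi$. Let $\mathcal E$ be the whole space, and apply (19) with $R=\varnothing$ and $\Gamma=K$. Since $\mathbb E\|K\|_F^2\le3m$, the bound follows.

**Case 3: $m\ge2d$ and $mt_*^2J(t_*)>20$.** The definition of $t_*$ and continuity give $mt_*I(t_*)\le d$. By (8), $d>10$. Lemma 1 gives $mtI\le C\sqrt\varepsilon\,d$, and hence

$$m\pi\le C\sqrt\varepsilon\,d,\qquad m\nu\le Cd,\qquad\nu I^2m^2/d^2\le CJ. \tag{22}$$

Take $\xi'=\xi$, $d'=\lfloor d/2\rfloor$ and $\mathcal E=\{|R|\le d'\}$. Markov's inequality gives $\mathbb P(\mathcal E^c)\le C\sqrt\varepsilon$.

*Moving a derivative.* Fix $R$ with $|R|\le d'$. For each $i$, let $\delta_i$ be the shortest vector with $X_i^T\delta_i=1$ and $X_j^T\delta_i=0$ for $j\in R\setminus\{i\}$. Put $\zeta_i=X\delta_i-\mathbf e_i$, where $\mathbf e_i$ is the $i$th coordinate vector. Then $\zeta_i$ is supported on $R^c\setminus\{i\}$, and invariance gives
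$$\partial_i^2F=\langle\zeta_i\zeta_i^T,\nabla^2F\rangle.$$
We claim that, averaging over $X$,

$$\mathbb E\zeta_{ij}^4\le\frac C{d^2},\qquad\mathbb E\|\zeta_i\|^4\le\frac{Cm^2}{d^2},\qquad\mathbb E\langle\zeta_i,\zeta_l\rangle^2\le\frac{Cm^2}{d^3}\quad(i\ne l). \tag{23}$$

The variable $\|\delta_i\|^{-2}$ is chi-square with at least $d/2>5$ degrees of freedom, so $\mathbb E\|\delta_i\|^4\le C/d^2$. Given $\delta_i$, the coordinates of $\zeta_i$ in $R^c\setminus\{i\}$ are $\mathcal N(0,\|\delta_i\|^2)$. This proves the first two bounds.

For the third, only indices outside $R\cup\{i,l\}$ contribute to the inner product. Its second moment given $\delta_i,\delta_l$ is thus at most $m^2\langle\delta_i,\delta_l\rangle^2+2m\|\delta_i\|^2\|\delta_l\|^2$. It remains to check that $\mathbb E\langle\delta_i,\delta_l\rangle^2\le C/d^3$.

- If $i,l\in R$, the inner product is an off-diagonal entry of $(X_RX_R^T)^{-1}$, and (F5) applies.
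- If exactly one index is in $R$, one vector lies in the row space of $X_R$ and the other in its kernel, so the inner product vanishes.
- If neither is in $R$, then given $X_R$ the vectors are independent and rotationally invariant in its kernel. The second moment is $(\mathbb E\|\delta_i\|^2)^2/(d-|R|)\le C/d^3$.

This proves (23).

*The off-diagonal part of $K$.* Let $M$ have columns $\mathbf e_i$ for $i\notin R$ and $-\zeta_i$ for $i\in R$. Its rows in $R$ vanish, and (20) applies. By (23), $\mathbb E\|M\|_F^4\le Cm^2$. Therefore (19) and (21) give
$$|\mathbb E1_{\mathcal E}\langle K^\circ,\nabla^2F\rangle|\le C\sqrt{Jm^2/N}\le C\sqrt{mJ}.$$

*The diagonal part of $K$.* Put $\iota_i=1\{|R\setminus\{i\}|<d'\}$. We have the identity

$$\mathbb E1_{\mathcal E}K_{ii}\partial_i^2F=\mathbb E1_{\mathcal E}K_{ii}\Big(\frac{1\{i\notin R\}}{(1-\pi)^{\iota_i}}+\iota_iw(\xi_i)\Big)\partial_i^2F. \tag{24}$$

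To check it, condition on everything except $\xi_i$ and whether $i\in R$. If $|R\setminus\{i\}|<d'$, it is the identity $p=q+wp$. If $|R\setminus\{i\}|=d'$, both sides restrict to $i\notin R$. Otherwise both sides vanish.

Summed over $i$, the first term of (24) corresponds to a diagonal matrix supported on $R^c$ with expected squared Frobenius norm at most $12m$. By (19), it contributes at most $C\sqrt{mJ}$.

In the second term, move the derivative and integrate by parts. Since $\zeta_{ii}=0$, the factor $w(\xi_i)$ is not differentiated. The sum over $i$ becomes

$$\mathbb E\,1_{\mathcal E}F\sum_i\iota_iK_{ii}w(\xi_i)\Lambda(\zeta_i\zeta_i^T). \tag{25}$$

Write $w(\xi_i)=\bar w_i+\tilde w_i$, where $\bar w_i$ is its conditional mean given $(R,\xi_R)$. For $i\in R$ we have $\tilde w_i=0$. For $i\notin R$ we have $\bar w_i=\int wq=-\nu$.

The $\tilde w$ part of the sum in (25) is a linear combination of products $\tilde w_ia_ja_l$ and $\tilde w_ib_j$ with distinct indices. Products with different index sets are conditionally orthogonal, and each set occurs at most six times. Also $\int w^2q\le2\nu$. By (22) and (23), its second moment on $\mathcal E$ is at most
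$$C\nu m\Big(\frac{I^2m^2}{d^2}+\frac{Jm}{d^2}\Big)\le CmJ.$$

The $\bar w$ part is $\Lambda(\Gamma)$, where
$$\Gamma=\sum_i\lambda_i\zeta_i\zeta_i^T,\qquad\lambda_i=1_{\mathcal E}\,\iota_iK_{ii}\bar w_i.$$
The pair $(R,\lambda)$ is independent of $X$. Jensen's inequality gives $\mathbb E\sum_i\lambda_i^2\le3m\nu$. Splitting the indices between $R$ and $R^c$ gives
$$\mathbb E\Big(\sum_i|\lambda_i|\Big)^2\le d\,\mathbb E\sum_i\lambda_i^2+2\nu^2\,\mathbb E(\operatorname{tr}K)^2\le Cdm\nu.$$
Expanding the squares and using (22) and (23), we obtain
$$\mathbb E\|\Gamma\|_F^2\le C\Big(m\nu\frac{m^2}{d^2}+dm\nu\frac{m^2}{d^3}\Big)\le\frac{C\nu m^3}{d^2},\qquad\mathbb E\sum_j\Gamma_{jj}^2\le\frac{Cm\cdot dm\nu}{d^2}\le Cm.$$
The first inequality in (19), together with (22), now gives $\mathbb E\Lambda(\Gamma)^2\le CmJ$. Since $|F|\le1$, the expectation (25) is at most $C\sqrt{mJ}$ in absolute value. $\square$
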